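# EUCLIDEAN SUBSPACES SPANNED BY SIGN VECTORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mendelson and Tomczak-Jaegermann showed that in a space of cotype $q$ with constant $\beta_q$, random $\pm1$ vectors span a large subspace at distance $O(\beta_q\sqrt q)$ from a Euclidean space. We determine, up to a logarithmic factor, how far a better choice of $\pm1$ vectors can reduce this distance. For a suitable equivalent norm on $\ell_q$, every subspace of sufficiently large dimension spanned by $\{0,\pm1\}$ vectors is at distance at least $cq^{1/8}$. Conversely, the distance $Cq^{1/8}\log^3q$ can always be achieved in dimension proportional to the Dvoretzky–Milman dimension, with a proportion that depends on $q$ and $\beta_q$.

## 1. Introduction

Our starting point is a version of Dvoretzky's theorem in which the Euclidean subspace is spanned by vectors with coordinates $\pm1$. We call such a subspace of $\mathbb R^k$ a **sign subspace**.

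Let $(g_i)$ be independent standard Gaussian variables and let $(\varepsilon_i)$ be independent symmetric signs. Write $(e_i)$ for the standard basis and $|\cdot|$ for the Euclidean norm. For a normed space $E=(\mathbb R^k,\|\ \|_E)$ put $\ell(E)=\mathbb E\|\sum_i g_ie_i\|_E$. The space has cotype $q\ge2$ with constant $\beta_q$ if every finite family $(z_i)\subset E$ satisfies
$$\Big(\sum_i\|z_i\|_E^q\Big)^{1/q}\le\beta_q\,\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|_E .$$
Let $d(F)$ be the Banach–Mazur distance from $F$ to the Euclidean space of the same dimension. The following is contained in [MT, Theorem 1.2 and Corollary 1.3].

THEOREM 1.1: *Suppose that $E$ has cotype $q$ with constant $\beta_q$, that $\|x\|_E\le|x|$ on $\mathbb R^k$, and that $n\le c\,\ell(E)^2/(\beta_q^2q)$. With high probability, $n$ independent uniformly distributed $\pm1$ vectors span a subspace $F\subset E$ with $d(F)\le C\beta_q\sqrt q$.*

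Gaussian vectors give $d(F)\le2$ with no cotype assumption (see [FLM]). For uniform signs the factor $\sqrt q$ is unavoidable, since $\lfloor q\rfloor$ independent signs span a 2-isomorphic copy of $\ell_1^{\lfloor q\rfloor}$ in $L_q$. This leaves open whether the loss is due to the uniform distribution or to the sign vectors themselves.

We show that part of the loss is due to each. Our main result is an example which applies to every choice of the spanning vectors and every Euclidean structure on their span.

THEOREM 1.2: *For every $q\ge2$ there are an integer $n_0(q)$ and an equivalent 1-symmetric norm on $\ell_q$ with the following properties. The norm is dominated by $\|\ \|_q$ and has cotype $q$ with constant at most $Cq^{1/4}$. In this norm, every subspace $F$ of finite dimension at least $n_0(q)$ that is spanned by vectors with coordinates in $\{0,\pm1\}$ satisfies*
$$d(F)\ge c\,q^{1/8}.$$

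The exponent $1/8$ is the correct one, and the dependence of the distance on $\beta_q$ can be removed altogether.

THEOREM 1.3: *Suppose that $E$ has cotype $q$ with constant $\beta_q$, that $\|x\|_E\le|x|$ on $\mathbb R^k$, and that*
$$1\le n\le c\,\frac{\ell(E)^2}{\beta_q^2\,q^{10}}.$$
*Then $E$ has an $n$-dimensional sign subspace $F$ with $d(F)\le Cq^{1/8}\log^3q$.*

The price, compared with Theorem 1.1, is a higher power of $q$ in the dimension; we have not optimized that power. For $q=2$ the range of dimensions has the same form as in Theorem 1.1, and the distance becomes an absolute constant.

To combine the two results, call $D$ *sufficient for $q$* if for every $\beta$ there is $c(q,\beta)>0$ with this property: each $E$ of cotype $q$ with constant $\beta$ and $\|\cdot\|_E\le|\cdot|$ has sign subspaces with $d(F)\le D$ in all dimensions $n\le c(q,\beta)\ell(E)^2$. The spans $E_k$ of the first $k$ coordinates in Theorem 1.2 satisfy $\ell(E_k)\to\infty$, so we obtain the following.

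COROLLARY 1.4: *The infimum $\mathcal D(q)$ of the numbers sufficient for $q$ satisfies*
$$c\,q^{1/8}\le\mathcal D(q)\le C\,q^{1/8}\log^3q .$$

The exponent is unchanged if one allows only spaces whose cotype constant is below a suitable absolute constant. Indeed, $\max_i\|z_i\|\le\mathbb E\|\sum\varepsilon_iz_i\|$ gives $\beta_{q'}\le\beta_q^{q/q'}$ for $q'\ge q$. Hence, for $q\ge3$, our example has cotype $q\log q$ with an absolute constant. The renorming is essential: at the end of the paper we show that for the usual norm of $\ell_q$ the answer has order $\sqrt{\log q}$.

Random sign matrices have been used to construct Euclidean sections since Kashin's work [K]; see [LPRTV] for spaces of bounded volume ratio and [AM] for related constructions. The cotype assumption in Theorem 1.1 enters through the comparison of Gaussian and Bernoulli averages in [MaPi]. Later, Mendelson [Me] and Bartl and Mendelson [BM] obtained non-Gaussian embeddings without cotype. Their operators are products of random matrices, whose entries are no longer signs. We know of no earlier lower bound that grows with $q$ and applies to all sign subspaces.

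Throughout, $c$ and $C$ are positive absolute constants, not necessarily the same at each occurrence. We write $(t_j^*)$ for the non-increasing rearrangement of $(|t_j|)$, extended by zeros. In the proofs we assume that $q$ exceeds a large absolute constant. This is harmless: for bounded $q$ Theorem 1.2 is trivial, and in Theorem 1.3 one may increase $q$ without increasing $\beta_q$.

## 2. Preliminaries - Sparse random vectors

We use the following standard consequence of Talagrand's convex distance inequality [Ta] (see also [L, Chapter 4]).

THEOREM 2.1: *Let $X_1,\dots,X_m$ be independent random vectors with values in Euclidean unit balls. If $f$ is convex and 1-Lipschitz on the orthogonal sum of the underlying spaces, then $Y=f(X_1,\dots,X_m)$ satisfies $\mathbb P(|Y-\mathbb EY|\ge u)\le Ce^{-cu^2}$ for all $u>0$.*

Fix $E$ as in Theorem 1.3. For an integrable random variable $\xi$ set
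$$[\xi]=\mathbb E\Big\|\sum_{i=1}^k\varepsilon_i\xi_ie_i\Big\|_E,$$
where the $\xi_i$ are independent copies of $\xi$, independent of the signs. This is a norm which depends only on the law of $|\xi|$. It is monotone in $|\xi|$ by the contraction principle [LTa], and conditional expectations do not increase it.

Let $\lambda(\mu)=[1_A]$, where $\mathbb P(A)=\mu$. The function $\lambda$ is continuous, non-decreasing and subadditive, and
$$(2.1)\qquad \sup_{u>0}u\,\lambda\big(\mathbb P(|\xi|\ge u)\big)\le[\xi]\le\int_0^\infty\lambda\big(\mathbb P(|\xi|>u)\big)\,du .$$

Cotype is used only in the next lemma, which finds a scale at which $\beta_q$ disappears.

LEMMA 2.2: *There is $0<\mu_0\le1/q$ such that $\psi(v)=\lambda(\mu_0e^{-v})$ satisfies $\psi(0)\ge c\,\ell(E)/(\beta_qq^{5/2})$ and, for all $v,x\ge0$,*
$$(2.2)\qquad\psi(v)\le\psi(0)e^{-v/(2q)},\qquad\psi(v)\le2e^x\psi(v+x).$$

*Proof.* Split an event of probability $\mu$ into $m$ equally likely parts $A_l$. Apply the cotype inequality to $z_l=\sum_i\varepsilon_i1_{A_l}(\omega_i)e_i$, where the $\omega_i$ are independent sample points. Taking expectations and using Jensen's inequality gives $m^{1/q}\lambda(\mu/m)\le\beta_q\lambda(\mu)$. In particular,
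$$\lambda(\mu)\le2\beta_q\mu^{1/q}\lambda(1)\qquad(0<\mu\le1).$$

Thus $\lambda(\mu)\mu^{-1/(2q)}$ attains its maximum $B$ over $(0,1/q]$ at some $\mu_0$. This gives the first inequality in (2.2). The second follows from subadditivity.

For every $\mu\le1$ we have $\lambda(\mu)\le2q\lambda(\mu/q)\le2qB\mu^{1/(2q)}$. By (2.1), $\ell(E)=[g_1]\le Cq^{3/2}B$. Also,
$$\lambda(1)\le2qB\le4q\beta_q\mu_0^{1/(2q)}\lambda(1).$$
Therefore $\psi(0)=B\mu_0^{1/(2q)}\ge B/(4q\beta_q)$, as required. ∎

*Definition 2.3:* Let $v\ge0$ and $a\ge1$. Let $\delta_1,\dots,\delta_n$ be independent $\{0,1\}$ variables with mean $e^{-a}$, and let $A$ be an independent event of probability $\mu_0e^{-v}$. The **block** $(v,a)$ is the norm
$$\Phi_{v,a}(t)=\Big[1_A\sum_{j=1}^nt_j(\delta_j-e^{-a})\Big],\qquad t\in\mathbb R^n.$$

LEMMA 2.4: *For all $t\in\mathbb R^n$ and all positive integers $r,s$,*
$$(2.3)\qquad\Phi_{v,a}(t)\ge c\,\psi(v+5ar)\min(r,s)\,t_s^*,$$
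$$(2.4)\qquad\Phi_{v,1}(t)\ge c\,\psi(v+5r)\sqrt r\,\Big(\sum_{j\ge r}t_j^{*2}\Big)^{1/2},$$
$$(2.5)\qquad\Phi_{v,a}(t)\ge c\,\psi(v+a-\log s)\,t_s^*\quad\text{if }\log s\le a,$$
$$(2.6)\qquad\Phi_{v,a}(t)\le2|t|\int_0^\infty\psi\big(v+\max\{au^2/8,\ a+2\log u\}\big)\,du .$$

*Proof.* Let $(\delta_j')$ be an independent copy of $(\delta_j)$. Put $\xi_j=\delta_j-\delta_j'$ and $S=\sum t_j\xi_j$. Then $\Phi_{v,a}(t)\le[1_AS]\le2\Phi_{v,a}(t)$. The $\xi_j$ are symmetric and take each of the values $\pm1$ with probability $\eta=e^{-a}(1-e^{-a})$. We may assume that $t=t^*$ and $|t|=1$. By (2.1) and subadditivity, it suffices to estimate the tails of $S$.

With probability at least $\eta^r/2\ge e^{-5ar}$, the first $\min(r,n)$ variables equal $1$ and the remaining sum is non-negative. This gives (2.3).

For (2.4) we partition the coordinates, as in [Mo]. Each residue class $I$ modulo $r$ satisfies
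$$\sigma_I^2:=\sum_{j\in I}t_j^2\ge r^{-1}\sum_{j\ge r}t_j^2 .$$
The corresponding partial sum has $\mathbb ES_I^2=2\eta\sigma_I^2$ and $\mathbb ES_I^4\le5\eta\sigma_I^4$. When $a=1$, the Paley–Zygmund inequality and symmetry give $\mathbb P(S_I\ge\sqrt\eta\,\sigma_I)\ge\eta/10\ge e^{-5}$. Intersecting these $r$ independent events proves (2.4).

For (2.5) we may assume $s\le n$. With probability at least $se^{-a}/2$, one of $\xi_1,\dots,\xi_s$ is non-zero. Conditionally on this, $|S|\ge t_s$ with probability at least $1/2$.

Finally, $\mathbb Ee^{z\xi_j}\le e^{2z^2/a}$ for all real $z$. For $|z|\ge a/2$ this follows from $|\xi_j|\le1$. For $|z|\le a/2$ it follows from $2\eta(\cosh z-1)\le z^2e^{-a/2}$. Together with Chebyshev's inequality, this yields
$$\mathbb P(|S|>u)\le2\min\{e^{-au^2/8},\,e^{-a}u^{-2}\},$$
and hence (2.6). ∎

## 3. The main result

The proof of Theorem 1.2 has two parts. The first replaces an arbitrary spanning family, which may be very badly conditioned, by an almost orthogonal one.

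LEMMA 3.1: *Given $q\ge4$ and $N$, there is $n_0(q,N)$ with the following property. Let $F\subset\ell_q$ have finite dimension at least $n_0(q,N)$ and be spanned by $\{0,\pm1\}$ vectors. Let $|\cdot|_F$ be a Euclidean norm on $F$ with $q^{-1}\|x\|_q\le|x|_F\le q\|x\|_q$. Then there are $\tau>0$ and $h_1,\dots,h_N\in F$, with coordinates in $\{0,\pm1,\pm2\}$, such that*
$$\tau|t|\le\Big|\sum_it_ih_i\Big|_F\le2\tau|t|\qquad(t\in\mathbb R^N).$$

*Proof.* Let $(f_i)$ be a basis of $\{0,\pm1\}$ vectors. Let $\mathcal V$ be the set of integers $\nu$ for which some difference $b_\nu=f_i-f_j$ satisfies $2^\nu\le\|b_\nu\|_q<2^{\nu+1}$. The non-zero coordinates of $b_\nu$ have modulus $1$ or $2$. Summing a geometric series gives, coordinatewise,
$$\sum_{\nu\in\mathcal V}2^{-\nu}|b_\nu|\le4\max_{\nu\in\mathcal V}2^{-\nu}|b_\nu| .$$
So every sum $\sum\pm2^{-\nu}b_\nu$ has $\ell_q$ norm at most $8|\mathcal V|^{1/q}$. By the parallelogram identity, one of these sums has $\ell_q$ norm at least $q^{-2}|\mathcal V|^{1/2}$. Thus $|\mathcal V|\le(8q^2)^4$.

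Consequently the numbers $|f_i-f_j|_F^2$, $i\ne j$, are covered by intervals $[\rho,(1+\frac1{2N})\rho]$ whose number is bounded in terms of $q$ and $N$. By Ramsey's theorem we may assume that all squared distances among $f_1,\dots,f_{2N}$ lie in one such interval.

Put $h_i=f_{2i}-f_{2i-1}$. By polarization, each entry of their Gram matrix differs from the corresponding entry of $\rho I$ by at most $\rho/(2N)$. The spectrum of this matrix therefore lies in $[\rho/2,3\rho/2]$. Take $\tau=\sqrt{\rho/2}$. ∎

We now define the norm. Set
$$W=(q/100)^{1/4},\qquad p=\log q,\qquad m_l=W^{ql}\quad(l\in\mathbb Z).$$
Regard $x^*$ as a step function on $(0,\infty)$, and put
$$M_l(x)=W^l\Big(\frac1{m_l}\int_0^{m_l}x^*(u)^p\,du\Big)^{1/p},\qquad\|x\|=\Big(\sum_{l\in\mathbb Z}M_l(x)^q\Big)^{1/q}.$$
Each $M_l$ is a 1-symmetric norm. The norm of an indicator, as a function of the size of its support, is a staircase with long steps at the heights $W^l$. The exponent $p$ makes the passage between steps slow.

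We claim that
$$(3.1)\qquad W^{-1}\|x\|_q\le\|x\|\le2\|x\|_q .$$
The left inequality follows from $\int_{m_l}^{m_{l+1}}(x^*)^q\le W^qM_l(x)^q$. For the right one, let $H(u)=u^{-1}\int_0^u(x^*)^p$. Then $M_l(x)^q\le2\int_{m_{l-1}}^{m_l}H^{q/p}$, and Hardy's inequality gives $\int_0^\infty H^{q/p}\le2^{q/p}\|x\|_q^q$.

By Khintchine's inequality, $\ell_q$ has cotype $q$ with an absolute constant. Hence $\frac12\|\cdot\|$ has the first properties listed in Theorem 1.2, and it remains to bound $d(F)$.

*Proof of Theorem 1.2.* Put
$$\Delta=\sqrt W/30,\qquad\eta=1/(16q^4),\qquad N=\lceil32q^5\rceil .$$
Suppose that $\dim F\ge n_0(q,N)$ and $d(F)\le\Delta/2$. By (3.1) and Lemma 3.1, there are $\{0,\pm1,\pm2\}$ vectors $h_1,\dots,h_N$ with
$$(3.2)\qquad\tau|t|\le\Big\|\sum_it_ih_i\Big\|\le\Delta\tau|t| .$$
We will show that the upper estimate leaves the supports of the $h_i$ too little overlap for the lower estimate to hold.

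Let $\theta_l=\Delta\tau/W^l$ and $r_l=\lfloor\theta_l^2\rfloor+1$, and fix $j\in\mathbb Z$ with $1\le\theta_j<W$. For $l\ge j-1$ we have $r_l\le W^4+1\le q/50$. Moreover, $r_{j+1}=1$.

*Step 1: intersections.* We claim that for $l\ge j-1$, any $r_l$ of the supports have at most
$$(3.3)\qquad2^{r_l}m_l\min(1,\theta_l)^p$$
points in common. Write $r=r_l$, and suppose that there are $m$ common points. The $r$ vectors have a fixed sign pattern on at least $2^{-r}m$ of them. A suitable signed sum has modulus at least $r$ there, so (3.2) gives
$$\min\big(1,2^{-r}m/m_l\big)^{1/p}\le\theta_l/\sqrt r<1 .$$
This proves the claim.

*Step 2: heavy coordinates.* Call a coordinate *heavy* if it belongs to at least $\eta N$ of the supports, and *light* otherwise. Let $r=r_{j-1}$. Since $\eta N\ge2r$, a heavy coordinate belongs to all members of a uniformly chosen family of $r$ supports with probability at least $(\eta/2)^r$. By (3.3), the number of heavy coordinates is at most
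$$(3.4)\qquad(4/\eta)^rm_{j-1}\le q^{q/10}m_{j-1}\le W^{-q/2}m_j .$$
Here we used $W\ge q^{1/5}$, which holds for large $q$.

*Step 3: a random sum.* Let $s=\lfloor(W\theta_j/(16\Delta))^2\rfloor$. Then $2s\le q$ and $\sqrt s\ge W\theta_j/(32\Delta)$. Choose a uniformly distributed set $I\subset\{1,\dots,N\}$ of size $s$, and let $Z(u)$ be the number of $i\in I$ with $h_i(u)\ne0$. By (3.2),
$$(3.5)\qquad\tau\sqrt s\le2\|Z\|\le2\sum_lM_l(Z).$$

Since $Z\le s$, the low levels satisfy
$$\sum_{l\le j-1}M_l(Z)\le2W^{j-1}s\le\tau\sqrt s/8 .$$
By (3.3) with $l=j+1$,
$$(3.6)\qquad|\operatorname{supp}Z|\le2s\,m_{j+1}\theta_{j+1}^p .$$
We have $(2s)^{1/p}\le e$, $W^j\le\Delta\tau$ and $W^{q/p}\ge e^{q/5}$. Therefore the high levels satisfy
$$\sum_{l\ge j+2}M_l(Z)\le es\sum_{l\ge j+2}W^le^{-q(l-j-1)/5}\le\tau/2 .$$
By (3.4), the restriction of $Z$ to the heavy coordinates contributes at most $2W^{j+1}se^{-q/10}\le\tau/2$ to $M_j(Z)+M_{j+1}(Z)$.

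*Step 4: light coordinates.* Fix $l\in\{j,j+1\}$ and put $r=r_l$. Write the restriction of $Z$ to the light coordinates as $Z'+Z''$, where $Z'$ retains the values smaller than $2r$.

If $l=j$, then $M_j(Z')\le2r_jW^j\le4\theta_j\Delta\tau$. If $l=j+1$, then $Z'\le1$, and (3.6) gives $M_{j+1}(Z')\le e\Delta\tau$.

To estimate $Z''$, let $\pi_z(u)$ be the probability that $u$ belongs to all members of a uniformly chosen family of $z$ supports. If $u$ is light and $2r\le z\le s$, then
$$\mathbb P(Z(u)\ge z)\le s^z\pi_z(u)\le s^z\eta^{z-r}\pi_r(u)\le(s\sqrt\eta)^z\pi_r(u).$$
By (3.3), $\sum_u\pi_r(u)\le2^rm_l\theta_l^p$. Since $z^p\le q^z$ and $2s\sqrt\eta\le1/(2q)$,
$$\mathbb E\sum_uZ''(u)^p\le m_l\theta_l^p\sum_{z\ge2r}z^p(2s\sqrt\eta)^z\le m_l\theta_l^p .$$
Hence $\mathbb EM_l(Z'')\le W^l\theta_l=\Delta\tau$.

Taking expectations in (3.5) and collecting these estimates, we get
$$\tau\sqrt s\le\tau\sqrt s/4+20\,\theta_j\Delta\tau .$$
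As $\sqrt s\ge W\theta_j/(32\Delta)$, this forces $\Delta^2\ge W/854$, whereas $\Delta^2=W/900$. The contradiction shows that $d(F)>\sqrt W/60\ge cq^{1/8}$. ∎

## 4. The matching embedding

The operator in Theorem 1.3 has independent rows, each drawn from one of a few blocks. The main task is to choose the blocks. Set
$$Q=4q\log q,\qquad D=Q^{1/8}.$$

PROPOSITION 4.1: *There are $\tau\ge q^{-2}\psi(0)$ and blocks $\Phi_1,\dots,\Phi_J$, with $J\le C\log q$, such that for all $t\in\mathbb R^n$,*
$$\frac{c\,\tau}{\sqrt{\log q}}\,|t|\le\max_{l\le J}\Phi_l(t)\le CD\tau(\log q)\,|t| .$$

*Proof.* Divide $[\,\cdot\,]$ by $\psi(0)$, so that $\psi(0)=1$. Given $\tau$, call a block *small* if it satisfies the required upper estimate. Say that an integer $s$ is *covered* if some small block is at least $c\tau\sqrt s\,t_s^*$ for all $t$. Say that the *tail is covered* if some small block is at least $c\tau(\sum_{j>Q}t_j^{*2})^{1/2}$ for all $t$. Since
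$$|t|^2\le\sum_{2^i\le Q}2^i\,t_{2^i}^{*2}+\sum_{j>Q}t_j^{*2},$$
it suffices to find $\tau\ge q^{-2}$ for which the tail and all $s\le Q$ are covered.

Define
$$G(v)=\max_{r=1,2,\dots}\sqrt r\,\psi(v+5r).$$
Let $r(v)$ be a maximizer, and put $w(v)=\psi(v+5r(v))$. By (2.2), $G$ is continuous, tends to zero at infinity, and satisfies $G\ge\psi/300$. Whenever $G(v)\ge q^{-2}$, (2.2) also gives $r(v)\le Q$, that is, $w(v)\ge G(v)/D^4$. For such $v$,
$$(4.1)\qquad\int_0^\infty\psi(v+x)\frac{dx}{\sqrt x}\le C\sum_{r\ge1}\frac{\psi(v+5r)}{\sqrt r}\le CG(v)\log q,$$
because the terms with $r>Q$ sum to at most $q^{-2}$. By (2.6), these $v$ satisfy
$$(4.2)\qquad\Phi_{v,a}(t)\le Ca^{-1/2}G(v)(\log q)\,|t| .$$

We record two ways of covering indices, both valid for $\tau\ge q^{-2}$.

(A) *If $G(v)=D\tau$, then the tail and all $s\ge\tau^2/w(v)^2$ are covered. In particular, all $s\ge D^6$ are covered.*

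Indeed, the block $(v,1)$ is small by (4.2). With $r=r(v)$, apply (2.3) when $s\le2r$. Apply (2.4) when $s>2r$, and also for the tail. The last assertion follows from $w(v)\ge\tau/D^3$.

(B) *If $G(v)\ge D\tau/2$ and $w=w(v)\le\tau$, then all $s\in[\tau^2/w^2,\,D^4\tau^2/w^2]$ are covered.*

To see this, let $r'=\lceil(D\tau/(2w))^2\rceil$, so that $r'\le r(v)$, and take $a=r(v)/r'$. Then $G(v)/\sqrt a=w\sqrt{r'}\le D\tau$, so the block $(v,a)$ is small. By (2.3) it is at least $cw\min(r',s)t_s^*$. In the stated range, $w\min(r',s)\ge\tau\sqrt s/4$.

*Case 1: some $v$ has $\psi(v)\ge D^{-10}$ and $G(v)\le D\psi(v)$.* Take $\tau=\psi(v)$. The block $(v,1)$ is small by (4.2), and it is at least $c\tau|t|$ by (2.4) with $r=1$.

From now on assume that Case 1 fails. Then
$$(4.3)\qquad G(v)>D\psi(v)\quad\text{and}\quad w(v)>\psi(v)/D^3\qquad\text{whenever }\psi(v)\ge D^{-10}.$$
For $0<y\le1$, let $v_y$ be the largest maximizer of $\psi(v)e^{v/2}$ on the compact interval $\{\psi\ge y\}$. Decreasing $y$ can only increase $v_y$.

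If $y\ge D^{-10}$, then $w(v_y)<y$. Otherwise maximality would give $w(v_y)\le\psi(v_y)e^{-5r(v_y)/2}$, and hence $G(v_y)\le\psi(v_y)$, contrary to (4.3). Call $y$ *deep* if $w(v_y)<y/D^2$.

*Case 2: for some $v$ with $\psi(v)\ge D^{-5}$, the interval $[w(v)/D^2,w(v)]$ contains no deep number.* Take $\tau=w(v)\ge D^{-8}$. By (4.3), $G(v)>D\tau$, so (B) covers all $s\le D^4$. Choose $\bar v$ with $G(\bar v)=D\tau$. By (A), it remains to cover those $s\in[D^4,Q]$ for which $\tau/\sqrt s>w(\bar v)$.

Fix such an $s$, and put $y=D^2\tau/\sqrt s\in[\tau/D^2,\tau]$. Since $y$ is not deep,
$$\tau/\sqrt s\le w(v_y)<D^2\tau/\sqrt s\le\tau .$$
So (B) covers $s$, provided that $G(v_y)\ge D\tau/2$. To check this, let $r=r(\bar v)=(D\tau/w(\bar v))^2\ge2$. By the maximality of $r$,
$$\psi(\bar v+5\lceil r/2\rceil)\le\sqrt2\,w(\bar v)<y\le\psi(v_y).$$
Thus $v_y\le\bar v+5\lceil r/2\rceil$, and $G(v_y)\ge\sqrt{\lfloor r/2\rfloor}\,w(\bar v)\ge D\tau/2$.

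*Case 3: Cases 1 and 2 both fail.* The failure of Case 2 at $v=0$ gives a deep $y_1\ge D^{-5}$. Its failure at $v_{y_1}$ gives a deep $y_2$ with $D^{-10}\le y_2\le w(v_{y_1})$. Since $y_1$ is deep, (4.3) implies $r(v_{y_1})>D^6$. Consequently,
$$(4.4)\qquad\psi(D^6)\ge w(v_{y_1})\ge y_2 .$$

Put $v=v_{y_2}$ and $\tau=Dw(v)$. By (4.3) and the depth of $y_2$,
$$D\tau<y_2\le\psi(v)<D^2\tau,\qquad D\tau<G(v)\le D^3\tau .$$
In particular, $\tau\ge D^{-12}\ge q^{-2}$. Now (B) covers $[D^2,D^6]$. Applying (A) at a point where $G=D\tau$ covers all $s\ge D^6$ and the tail.

For $s\le D^2$ we use a very sparse block. Let $v'=v_{D\tau}\ge v$, so that $D\tau\le\psi(v')<D^2\tau$. Set
$$s_0=\big(\psi(v')/(D\tau)\big)^2\in[1,D^2],\qquad a=v'+\log s_0 .$$
The definition of $v'$ gives
$$(4.5)\qquad\psi(x)\le D\tau\max\{1,e^{(a-x)/2}\}\qquad(x\ge0).$$
Comparing (4.4) with (4.5), we see that $a>D^6$.

We claim that the block $(0,a)$ is small. By (4.5), the range $u\le4$ contributes to the integral in (2.6) at most
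$$\int_0^4\min\big\{1,\ D\tau\max(1,1/u)\big\}\,du\le CD\tau\log q .$$
For $u\ge4$ we have $au^2/8\ge v+au^2/16$. By (4.1), this range contributes at most $Ca^{-1/2}G(v)\log q\le C\tau\log q$. This proves the claim.

Finally, let $s\le D^2$. If $s\ge s_0$, then $\psi(a-\log s)\ge\psi(v')\ge\tau\sqrt s$. If $s<s_0$, then (2.2) gives
$$\psi(a-\log s)\ge\frac{s\,\psi(v')}{2s_0}=\frac{D\tau s}{2\sqrt{s_0}}\ge\frac{\tau s}2 .$$
In both cases (2.5) shows that $s$ is covered. ∎

*Proof of Theorem 1.3.* Let $(v_l,a_l)_{l\le J}$ be the blocks of Proposition 4.1. Give the rows $i\le k$ independent labels $\omega_i\in\{0,\dots,J\}$, with $\mathbb P(\omega_i=l)=\mu_0e^{-v_l}$ for $l\ge1$. This is possible because $J\mu_0\le1$.

Put $\rho_0=0$ and $\rho_l=e^{-a_l}$. Given the labels, let $\delta_{ij}$ be independent $\{0,1\}$ variables with means $\rho_{\omega_i}$. With independent signs $\varepsilon_i$, define
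$$\Gamma t=\sum_{i=1}^k\varepsilon_i\sum_{j=1}^nt_j(\delta_{ij}-\rho_{\omega_i})\,e_i,\qquad\Phi(t)=\mathbb E\|\Gamma t\|_E .$$
Monotonicity and the triangle inequality for $[\,\cdot\,]$ give $\max_l\Phi_l\le\Phi\le\sum_l\Phi_l$. Thus
$$(4.6)\qquad c\tau(\log q)^{-1/2}|t|\le\Phi(t)\le CD\tau(\log q)^2|t| .$$

Fix $t$ with $|t|=1$. Given the labels and signs, $\|\Gamma t\|_E$ is a convex 1-Lipschitz function of $(\delta_{ij})$. Its conditional mean is $f(\zeta)$, where $\zeta_{il}=\varepsilon_i1_{\{\omega_i=l\}}$ and
$$f(\zeta)=\mathbb E_S\Big\|\sum_{i\le k}\sum_{l=1}^J\zeta_{il}S_{il}\,e_i\Big\|_E .$$
Here the $S_{il}$ are independent, and $S_{il}$ is distributed as the centered sum in Definition 2.3 with $a=a_l$. Their variances are at most $1$, so $f$ is a seminorm with $f(\zeta)\le|\zeta|$.

Apply Theorem 2.1 first conditionally, and then to the independent vectors $(\zeta_{il})_{l\le J}$. Together with (4.6), this gives
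$$\mathbb P\Big(\big|\|\Gamma t\|_E-\Phi(t)\big|\ge\tfrac12\Phi(t)\Big)\le C\exp(-c\tau^2/\log q).$$
By Lemma 2.2, $\tau^2/\log q\ge c\,\ell(E)^2/(\beta_q^2q^{10})$. The assumption on $n$ therefore permits a union bound over a $1/10$-net of the unit sphere of $(\mathbb R^n,\Phi)$, of size at most $21^n$. The usual approximation argument yields a realization with
$$\tfrac13\Phi(t)\le\|\Gamma t\|_E\le2\Phi(t)\qquad(t\in\mathbb R^n).$$

The vectors $x_j=\sum_i\varepsilon_i(1-2\delta_{ij})e_i$ have coordinates $\pm1$, and $\sum_jt_jx_j=-2\Gamma t$ whenever $\sum_jt_j=0$. By (4.6), their span contains an $(n-1)$-dimensional subspace $F_0$ with $d(F_0)\le CD(\log q)^{5/2}$. Adding one more sign vector if necessary, we obtain an $n$-dimensional sign subspace $F\supset F_0$. A hyperplane is 2-complemented, so
$$d(F)\le Cd(F_0)\le Cq^{1/8}\log^3q .\qquad∎$$

We conclude with the usual norm of $\ell_q$. *If $n$ is large in terms of $q$, and $k$ is large in terms of $n$ and $q$, then the least value of $d(F)$ over $n$-dimensional sign subspaces of $\ell_q^k$ has order $\sqrt{\log q}$.*

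For the upper bound, note that the proof of Lemma 2.4 applies equally to $[\xi]=\|\xi\|_{L_q}$. With $\mu_0=1/q$ we then have $\psi(v)=q^{-1/q}e^{-v/q}$. Use the blocks $(\frac q2\log s,\,q/s)$ for $s=2^i\le q$, together with $(\frac q2\log q,\,1)$. By (2.6), each is at most $C|t|$. By (2.3) with $r=s$ and (2.4) with $r=\lfloor q\rfloor$, their maximum is at least $c|t|/\sqrt{\log q}$.

For the corresponding operator, the law of large numbers gives $k^{-1/q}\|\Gamma t\|_q\to(\sum_l\Phi_l(t)^q)^{1/q}$ almost surely, uniformly on the sphere. The limit is within an absolute factor of $\max_l\Phi_l(t)$. We then pass to sign vectors as above.

For the lower bound we may assume that $d=d(F)\le q$. Lemma 3.1 with $N=\lfloor q\rfloor$ gives vectors with $\tau|t|\le\|\sum t_ih_i\|_q\le2d\tau|t|$. For a non-zero $\sigma\in\{0,\pm1,\pm2\}^N$, let $m_\sigma$ be the number of coordinates at which $(h_1,\dots,h_N)$ equals $\sigma$. Taking $t=\sigma$ shows that $m_\sigma^{1/q}|\sigma|\le2d\tau$. Now take $t_i=i^{-1/2}$, for which $|\langle\sigma,t\rangle|\le4|\sigma|$. There are at most $5^q$ patterns $\sigma$, so
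$$\tau\sqrt{\log q}\le\Big\|\sum_it_ih_i\Big\|_q\le5\max_\sigma m_\sigma^{1/q}|\langle\sigma,t\rangle|\le40\,d\tau .$$
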